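# The Limits of Mixup for Learning Rare Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Cao, Li and Gu (2023) showed that Mixup lets a two-layer quadratic network pick up rare features that standard training misses. The margin they obtain on these features vanishes with the sample size. We determine how many samples the best variant of Mixup needs to reach a constant normalized margin in their model. Let $\rho$ be the frequency of the rare features and $s$ the squared norm of a noise patch. For wide networks trained to convergence with any positive weight decay, we prove two lower bounds. Every convex variant that chooses its mixtures from the labels alone needs $\Omega(s/\rho)$ samples, as many as standard training. Every objective built from linear mixtures needs $\Omega(s/\sqrt\rho)$ samples, even if it knows which examples are rare. The second bound is attained by aligning patches before mixing, both at the regularized optimum and by plain gradient descent. For activations of degree $q$, the corresponding threshold is $s/\rho^{1/q}$.

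## 1 Introduction

Mixup (Zhang et al., 2018) trains a network on convex combinations of training examples. Zou et al. (2023) explained part of its success through feature learning. In their model, a fraction $\rho$ of the examples carries a rare feature, and all examples contain noise patches of squared norm about $s$. Standard training fits the rare examples by memorizing their noise. Mixup sometimes places a rare and a common feature in the same patch, so learning the common one pulls the rare one along. Their experiments also show that labels and inputs can be mixed with different weights, which opens up a large family of variants.

The effect they prove is weak. Up to logarithmic factors, the weights along a rare feature reach $\rho$ times those along a common feature. The output on a rare example is therefore about $\rho^2$ times that on a common one. This gives correct predictions because the competing feature noise has strength only $1/n$. Could a better mixing rule learn rare features at full strength from fewer samples than standard training?

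We answer this question up to constant factors. Our contributions are as follows.

- **Changing the mixing weights or targets does not help.** When features lie in random patches, every convex variant that looks only at labels needs $n=\Omega(s/\rho)$ for a constant normalized margin. Training without mixing already achieves this order (Theorem 4.1).
- **No linear mixing saves more than a square root.** Even with arbitrary losses, full knowledge of the training set and rearranged patches, $n=\Omega(s/\sqrt\rho)$ is necessary (Theorem 4.2).
- **The square root is attained.** A simple rule that aligns the patches succeeds with $n=O(s/\sqrt\rho)$. With the data parameters of Zou et al., gradient descent on this rule raises the relative output on rare features from about $n^{-3/2}$ to nearly $1$ (Theorem 4.3).
- **The exponent is set by the activation.** For degree $q$ the threshold is $s/\rho^{1/q}$ (Theorem 4.4).

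The lower bounds concern margins of converged, regularized networks. They are compatible with the small test error that Zou et al. obtain early in training.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Averages and root mean squares are denoted by $\operatorname{avg}$ and $\operatorname{rms}$. "With high probability" means with probability $1-n^{-\omega(1)}$. Throughout, $n$ is sufficiently large.

## 2 Related Work

**Theoretical Analysis of Mixup.** The closest work is Zou et al. (2023), from which we take the model and the idea that common features can drive the learning of rare ones. Chidambaram et al. (2023) and Li et al. (2025) prove other feature-learning benefits of mixing. Oh and Yun (2023) study its sample complexity for linear classifiers. Known drawbacks include failure to fit the original data (Chidambaram et al., 2022), over-training (Liu et al., 2023) and a bias toward low-variance features (Chidambaram and Ge, 2025). I know of no earlier bound on the rarity that all mixing rules can handle.

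**Data Augmentation.** Oh and Yun (2024) prove, for a different two-layer network, that CutMix learns features evenly regardless of rarity. Like them, we view the augmented loss as a function of a reparametrized network. CutMix weights different patches differently, so it lies outside our lower bounds. The ingredients of our construction have precedents in practice: interpolation within a class (Chawla et al., 2002) and alignment before mixing (Venkataramanan et al., 2022).

**Feature Learning in Deep Learning Theory.** The competition between features and memorized noise is studied by Allen-Zhu and Li (2023), Shen et al. (2022) and Cao et al. (2022). Lemma 5.1 is the standard rank-deficiency argument for factorized problems (Burer and Monteiro, 2003), applied to quadratic networks by Du and Lee (2018).

## 3 Problem Setting

### 3.1 Data Model

**Definition 3.1** (Zou et al., 2023). Let $v,v',u,u'\in\mathbb R^d$ be orthonormal. An example has a uniform label $y\in\{\pm1\}$ and patches $x^{(1)},\dots,x^{(P)}\in\mathbb R^d$.

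- One uniformly chosen patch holds the *feature*. With probability $1-\rho$ it is common ($v$ if $y=1$, and $u$ otherwise). With probability $\rho$ it is rare ($v'$ or $u'$, respectively).
- Another $b$ patches, placed by any rule, hold *feature noise*, a uniform choice from $\{\alpha v,\alpha u\}$.
- The remaining patches hold independent *noise*, drawn from $N(0,\sigma_p^2I)$ on the orthogonal complement of the features.

Put $s=d\sigma_p^2$. We assume
$$d\ge n^4,\quad 16(b+1)\le P\le \operatorname{polylog}(n),\quad \alpha=O(1/n),\quad 4\le s\le n/4,\quad \frac{\log^2n}{n}\le\rho\le n^{-0.01}.$$
Zou et al. take $s\asymp n^{1/2}$ and $\rho\asymp n^{-3/4}$. An important quantity below is
$$\theta=n\sqrt\rho/s .$$

### 3.2 Neural Network Function

The weights are $W=(W_1,W_2)$ with $W_1,W_2\in\mathbb R^{d\times m}$. The two outputs are $F_l(x)=\sum_p\|W_l^\top x^{(p)}\|^2$, and the prediction is the sign of $f=F_1-F_2$. We also evaluate $f$ on a single patch. The *normalized margin* of an example is $yf(x)/\|W\|_F^2$.

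Let $J=\operatorname{diag}(I_m,-I_m)$. Collect the activations of training example $i$ in $\Phi_i=(W^\top x_i^{(p)})_{p\le P}$, and define
$$B_{ij}=\langle\Phi_i,\Phi_j\rangle_J:=\sum_p(\Phi_i^{(p)})^\top J\,\Phi_j^{(p)} .$$
Then $f(\sum_i\lambda_ix_i)=\lambda^\top B\lambda$ for all $\lambda\in\mathbb R^n$. Thus $B$ determines the prediction on every linear mixture.

### 3.3 Training Algorithms

**Definition 3.2.** A *mixing objective* is a $C^2$ function $\mathcal L$ of the symmetric matrix $B$. It may depend on the training set in any way. It is *oblivious* if it is convex and is unchanged when two indices with the same label are exchanged in $B$. A *solution* is a point where $\mathcal L(B)+\nu\|W\|_F^2$ has zero gradient and positive semidefinite Hessian in $W$, for some $\nu>0$ and $m>nP$.

Solutions include all local minimizers at these widths. An expected smooth convex loss on mixtures is oblivious whenever the indices, weights and targets are sampled using only the labels. This covers standard training, Mixup with any law for $\lambda$, and all the label rules $g(\lambda)$ of Zou et al. It also covers label smoothing, extrapolation and mixtures of many examples.

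**Aligned Mixup.** Sort the patches of each training example by norm. This leaves $f(x_i)$ unchanged and puts all features in the same position. Then minimize
$$L(W)=\sum_{y=\pm1}\mathbb E_y\big[(f(\lambda x_i+(1-\lambda)x_j)-y)^2\big].\tag{1}$$
Under $\mathbb E_y$, the indices $i,j$ are independent and uniform in class $y$, and $\lambda$ is uniform on $\{0,\frac12,1\}$.

## 4 Main Theory

We say that $W$ *learns all features to accuracy $\kappa$* if $f(v),f(v'),-f(u),-f(u')$ are all at least $1-\kappa$. Every statement about $v'$ also holds for $u'$. The first theorem concerns the data with their original, random feature positions.

**Theorem 4.1.** With high probability, every solution of every oblivious objective satisfies
$$\|W^\top v'\|^2\le C\sqrt{\rho n/s}\;\|W\|_F^2,$$
where $C$ is an absolute constant. Conversely, fix $\kappa\in(0,1)$, let $\nu=\rho/\log n$, and suppose that $\rho n/s$ exceeds a constant depending on $\kappa$. Then every global minimizer of the regularized unmixed loss, that is, (1) with $\lambda=1$, learns all features to accuracy $\kappa$ and has $\|W\|_F^2\le5$.

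Without obliviousness, a weaker obstruction remains.

**Theorem 4.2.** With high probability, the following holds after any rearrangement of the patches within each training example. Every solution of every mixing objective satisfies
$$\|W^\top v'\|^2\le16\,\theta^2\operatorname{avg}_i\big[F_1(x_i)+F_2(x_i)\big]\le32\,\theta^2\|W\|_F^2 .$$

Both lower bounds are uniform in $\nu$, so they persist as the weight decay tends to zero. The next theorem shows that the threshold $\theta\asymp1$ is sharp.

**Theorem 4.3.** For every $\kappa\in(0,1)$ there is a constant $K$ such that, if $\theta\ge K$, the following hold with high probability for aligned Mixup.

(a) For any $m\ge1$ and $\nu=\rho/\log n$, every global minimizer of $L+\nu\|W\|_F^2$ learns all features to accuracy $\kappa$ and has $\|W\|_F^2\le5$.

(b) Let $\log^2n\le m\le\operatorname{polylog}(n)$. Initialize with independent $N(0,\sigma_0^2)$ entries, where $e^{-\operatorname{polylog}(n)}\le\sigma_0=o((md)^{-1/2})$. Run gradient descent on $L$, without weight decay, with step size $\eta\le n^{-2}$. At a deterministic iteration $T=O_\kappa(1/(\rho\eta))$, the network learns all features to accuracy $\kappa$ and has $\|W\|_F^2\le K$.

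These statements determine test margins. If a fresh example $x$ has feature $\phi$, Gaussian concentration gives, with high probability,
$$|f(x)-f(\phi)|\le(b\alpha^2+P\sigma_p^2\log^2n)\|W\|_F^2\le\|W\|_F^2/n .$$
Also $|f(v')|\le\|W^\top v'\|^2$. The sample size needed for a constant normalized margin on rare test data is therefore as follows.

| Training objective | Sample size |
|---|---|
| No mixing | $\Theta(s/\rho)$ |
| Best oblivious objective, random feature positions | $\Theta(s/\rho)$ |
| Best mixing objective, rearrangement allowed | $\Theta(s/\sqrt\rho)$ |

With the parameters of Zou et al., every oblivious solution has normalized margin $O(n^{-1/8})$ on rare data, while aligned Mixup has constant margin. At their noise level, aligned Mixup needs only about $\log^2n$ rare examples. At their value of $\rho$, the noise can grow to $s\asymp n^{5/8}$, and no mixing objective goes further. As a function of $B$, the loss (1) is itself oblivious, so the gain comes from alignment.

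Finally, consider the activation $z^q$ for a fixed integer $q\ge2$. Use the penalty $\nu\sum_w\|w\|^q$, summed over neurons, which is weight decay when $q=2$. A mixing objective is now a function of the tensor
$$B_{i_1\dots i_q}=\sum_w\pm\sum_p\prod_l\langle w,x_{i_l}^{(p)}\rangle,$$
where the sign indicates the output to which $w$ belongs.

**Theorem 4.4.** Let $P\ge4q^2(b+1)$ and $\theta_q=n\rho^{1/q}/s$. With high probability, the following hold for global minimizers over networks of all finite widths.

(a) For every rearrangement, mixing objective and $\nu>0$, every neuron satisfies $|\langle w,v'\rangle|\le C_q\theta_q^{q/2}\|w\|$.

(b) If $\theta_q\ge C_q$, there are a mixing objective on the sorted data and a $\nu>0$ for which $\sum_w|\langle w,v'\rangle|^q\ge c_q\sum_w\|w\|^q>0$.

## 5 Overview of the Analysis

Let $\mathcal R$ and $\mathcal C$ index the rare and common positive examples, and put $k=|\mathcal R|\approx\rho n/2$. Informally, noise weights can write a matrix into $B$ at a cost of its nuclear norm divided by $s$, whereas learning $v'$ has constant cost. Unmixed training constrains only $k$ diagonal entries, which cost $k/s$. Mixing can constrain a $k\times n$ block of ones, which costs $\sqrt{kn}/s\asymp\theta$.

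### 5.1 Feature and Noise Learning of General Mixing Objectives

Let $X_p$ have rows $x_i^{(p)}$, and define
$$G=-\nabla\mathcal L(B),\qquad M=\sum_pX_p^\top GX_p,\qquad\Psi_i=\sum_jG_{ij}\Phi_j .$$
The gradient of $\mathcal L$ with respect to $W$ is $-2MWJ$.

**Lemma 5.1.** Every solution satisfies $\nu W=MWJ$ and $\|M\|\le\nu$.

In words, no new neuron can improve the objective. Applied to neurons made of noise, this bounds the whole matrix $G$.

**Lemma 5.2.** For every symmetric $G$ and every rearrangement of the patches, $\|G\|\le4\|M\|/s$.

These two lemmas give Theorem 4.2.

### 5.2 Feature and Noise Learning of Oblivious Objectives

With random positions, most pairs of common examples never have their features in the same patch. A memorized rare example can imitate them in these pairs, and an oblivious objective cannot tell the difference. The following inequality makes this comparison possible without knowing the loss.

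**Lemma 5.3.** If $\mathcal L$ is oblivious, $y_i=y_j$ and $e=e_i-e_j$, then $2e^\top GBe\le(e^\top Ge)(e^\top Be)$.

We apply it to a rare $i$ and average over those $j$ whose feature lies at a noise position of $i$. The memorized noise of $i$ appears on both sides and cancels, leaving a bound on $\|W^\top v'\|^2$.

### 5.3 Feature Learning of Aligned Mixup

The next two lemmas assume the setting of Theorem 4.3(b).

**Phase 1.** The common features are learned first.

**Lemma 5.4.** At a deterministic $T_0=O(\log(1/\sigma_0)/\eta)$, both $\|W_1^\top v\|^2$ and $\|W_2^\top u\|^2$ equal $1+O(\rho)$. The other six feature components have norm at most $\sqrt\rho$. Moreover, $\|W\|_F\le2$ and $L=(25/12+o(1))\rho$.

**Phase 2.** Only $O(\rho)$ loss remains, so the weights travel a bounded distance in the next $O(1/(\rho\eta))$ steps. When $\theta$ is large, this is too little for noise to fit the block $\mathcal R\times\mathcal C$. We show that the block is fitted nonetheless.

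**Lemma 5.5.** For a sufficiently large constant integer $\ell$, put $\delta=1/\ell$ and $\tau=2^\ell$, and suppose $\theta\ge\tau/\delta$. After a deterministic number $O(\tau/(\rho\eta))$ of further steps, $\|W\|_F^2=O(\tau)$ and all features are learned to accuracy $O(\delta^{1/4})$.

Choosing $\ell$ in terms of $\kappa$ proves Theorem 4.3(b).

### 5.4 Implications for the Early Phase of Mixup

**Fact 5.6.** Run gradient descent, at any width, on the all-pairs cross-entropy Mixup loss of Zou et al. Allow any schedule of input and label weights in $[0,1]$. Then
$$\|W^{(T)\top}v'\|\le\|W^{(0)\top}v'\|+4\rho\eta T\max_{t<T}\|W^{(t)}\|_F .$$

Their horizon is $\eta T=\operatorname{polylog}(n)$. Within it, their factor $\rho$ is optimal up to logarithms for every such schedule.

## 6 Conclusion

For converged, regularized quadratic networks, linear mixing can improve the dependence of the sample size on rarity from $1/\rho$ to $1/\sqrt\rho$, and no further. When feature positions are random, no convex variant based on labels alone gains more than a constant factor.

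Beyond Fact 5.6, the lower bounds do not cover narrow networks or arbitrary iterates of unregularized training. Aligned Mixup is designed to show tightness, and we make no claim about its performance on real data.

## Appendix A. Detailed Proof of the Lower Bounds

### A.1 Properties of the Training Data

Let $\Xi$ have all noise patches as its rows. The following hold with high probability.

1. Each class has $(1+o(1))n/2$ examples, of which $(1+o(1))\rho n/2$ are rare.
2. Before rearrangement, each position holds the feature of at most $2n/P$ examples.
3. $\|\Xi\Xi^\top/s-I\|\le1/n$.

The first two are Chernoff bounds. The third holds because the singular values of an $r\times d'$ standard Gaussian matrix, $r\le d'$, lie within $\sqrt r+t$ of $\sqrt{d'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). All lemmas and proofs assume this event.

Let $p_i$ be the feature position of example $i$, and let $h_i$ be the part of $\Phi_i$ on noise patches. Then
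$$\sum_i\|h_i\|^2\le2s\|W\|_F^2,\qquad\|\Phi_i\|^2\le\|h_i\|^2+2\|W\|_F^2,\qquad\sum_i\|\Phi_i\|^2\le2n\|W\|_F^2.\tag{2}$$
For any vector $t$, the neuron $w=\Xi^\top(\Xi\Xi^\top)^{-1}t$ is orthogonal to the features and satisfies
$$\Xi w=t,\qquad\|w\|^2\le(1+2/n)\|t\|^2/s.\tag{3}$$

### A.2 Proofs of Lemmas 5.1–5.3

*Proof of Lemma 5.1.* Stationarity gives $\nu W=MWJ$. The columns of $W$ therefore lie in the span of the patches, which has dimension at most $nP<m$. Choose a unit $z\in\ker W_1$. Replacing $W_1$ by $W_1+twz^\top$ changes the regularized objective by $t^2(\nu\|w\|^2-w^\top Mw)+O(t^4)$. Hence $M\preceq\nu I$. The same argument for $W_2$ gives $M\succeq-\nu I$. ∎

*Proof of Lemma 5.2.* We prove a tensor version, which is also needed in Appendix C. For a symmetric $q$-linear form $G$, put
$$\pi(w)=\sum_pG[X_pw,\dots,X_pw],\qquad \|G\|=\max_{\|z\|=1}|G[z,\dots,z]|.$$
By Banach's theorem (1938), $|G[z_1,\dots,z_q]|\le\|G\|\prod_l\|z_l\|$. We claim that, if $P\ge4q^2(b+1)$,
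$$\|G\|\le2(2/s)^{q/2}\max_{\|w\|=1}|\pi(w)|.\tag{4}$$

Let $z$ attain $\|G\|$. Let $\Pi_p$ retain the coordinates of the examples that have noise at position $p$. Since $\sum_p\|z-\Pi_pz\|^2=b+1$, some $p$ has $\|z-\Pi_pz\|\le1/(2q)$. Replacing one argument at a time gives $|G[\Pi_pz,\dots,\Pi_pz]|\ge\|G\|/2$.

By (3), there is a $w$ with $\|w\|^2\le2/s$, $X_pw=\Pi_pz$ and $X_{p'}w=0$ for $p'\ne p$. This proves (4). The lemma is the case $q=2$. ∎

*Proof of Lemma 5.3.* Exchanging $i$ and $j$ replaces $B$ by $B'=(I-ee^\top)B(I-ee^\top)$. Convexity and $\mathcal L(B')=\mathcal L(B)$ give $\langle G,B'-B\rangle\ge0$. Expanding this inequality proves the claim. ∎

### A.3 Proofs of Theorem 4.2 and Fact 5.6

By the definition of $M$,
$$W^\top Mv'=\sum_{i\in\mathcal R}\Psi_i^{(p_i)}.\tag{5}$$
At a solution, Lemmas 5.1 and 5.2 therefore give
$$\nu^2\|W^\top v'\|^2\le k\|G\|^2\sum_i\|\Phi_i\|^2\le\frac{16k\nu^2}{s^2}\sum_i\|\Phi_i\|^2 .$$
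Theorem 4.2 follows from $k\le\rho n$, the identity $\|\Phi_i\|^2=F_1(x_i)+F_2(x_i)$, and (2). ∎

For Fact 5.6, the loss derivatives are bounded by $1$. Thus $|G_{ii}|\le1/n$, and $|G_{ij}|\le1/(2n^2)$ for $i\ne j$. Equations (2) and (5) give $\|W^\top Mv'\|\le2\rho\|W\|_F$. Summing the updates $2\eta JW^\top Mv'$ proves the fact. ∎

### A.4 Proof of the Lower Bound in Theorem 4.1

We may assume $W\ne0$ and $k\le s$, since the bound is otherwise trivial. The conclusions of Lemmas 5.1–5.3 are homogeneous, so we rescale to $\nu=1$ and $\|W\|_F=1$. Put
$$\omega=\sqrt{k/s},\qquad Q=\frac1s\sum_{i\in\mathcal R}\|h_i\|^2\le2.$$
Lemma 5.2, (2) and Cauchy–Schwarz give
$$\sum_i\|\Psi_i\|^2\le\frac{32n}{s^2},\qquad\sum_{i\in\mathcal R}\|\Psi_i\|\le\frac{\sqrt{32kn}}{s},\qquad\sum_{i\in\mathcal R}\|\Phi_i\|\le2\sqrt{ks}.\tag{6}$$

Let $Y$ have rows $J\Psi_i^{(p)}$, one for each noise patch, and let $H=\Xi W$. Multiplying $W=MWJ$ by $\Xi$ gives $H=\Xi\Xi^\top Y$. Hence
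$$\|Y-H/s\|_F\le\frac{2\|H\|_F}{ns},\qquad\|Y\|_F^2\le\frac3s.\tag{7}$$

Write $Z_{ij}=(GB)_{ij}=\langle\Psi_i,\Phi_j\rangle_J$, and split $\sum_{i\in\mathcal R}Z_{ii}$ by the type of patch. Feature patches contribute $\|W^\top v'\|^2$, by (5) and stationarity. Noise patches contribute $Q+O(1/n)$, by (7). Feature noise contributes at most $\sqrt b\,\alpha\sqrt{32kn}/s=O(\omega)$ in absolute value. Thus
$$\sum_{i\in\mathcal R}Z_{ii}=\|W^\top v'\|^2+Q+O(\omega).\tag{8}$$

For $i\in\mathcal R$, let $S_i$ be its $b+1$ positions that do not hold Gaussian noise. Put $I_i=\{j:y_j=1,\ p_j\notin S_i\}$. Then $|I_i|\ge n/3-2n(b+1)/P\ge n/5$. On $S_i$, an example $j\in I_i$ has only noise or feature noise. Averaging over $j\in I_i$ and using (2) and (6), we obtain
$$\operatorname{avg}_j\|\Phi_j\|^2=O(1),\qquad\operatorname{avg}_j\|\Psi_j\|^2=O(s^{-2}),\qquad\operatorname{avg}_j\big\|\Phi_j|_{S_i}\big\|^2=O(s/n).\tag{9}$$

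Lemma 5.3 reads
$$Z_{ii}\le Z_{ij}+Z_{ji}-Z_{jj}+\tfrac12(e^\top Ge)(e^\top Be).$$
Average over $j\in I_i$ and sum over $i\in\mathcal R$. We bound the four terms using (6), (7) and (9).

- In $Z_{ij}$, the positions outside $S_i$ contribute $O(\sqrt k\,\|Y\|_F)=O(\omega)$. Those in $S_i$ contribute $O\big((\sqrt{kn}/s)\sqrt{s/n}\big)=O(\omega)$.
- The term $Z_{ji}$ contributes $O(\sqrt{ks}/s)=O(\omega)$.
- The term $Z_{jj}$ contributes $O(k/s)=O(\omega)$.
- Examples $i$ and $j$ share a noise position. Applying (3) with activations $e$ at that position, and using $\|M\|\le1$, gives $\frac12|e^\top Ge|\le(1+2/n)/s$. Also
$$|e^\top Be|\le\|\Phi_i-\Phi_j\|^2\le\|h_i\|^2+2+2\|\Phi_i\|\|\Phi_j\|+\|\Phi_j\|^2 .$$
The last term therefore contributes at most $Q+O(\omega)$.

Comparing with (8), the two copies of $Q$ cancel, and $\|W^\top v'\|^2=O(\omega)$. ∎

## Appendix B. Detailed Proof for Aligned Mixup

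### B.1 Residuals on Rare Data

We treat the positive class. The negative class is symmetric. Put $\beta=(W^\top v)^\top JW^\top v'$. For $i\in\mathcal R$ and $j\in\mathcal C$, the residuals at $x_i$ and at the midpoint of $x_i,x_j$ are
$$U_i=B_{ii}-1,\qquad V_{ij}=\tfrac14(B_{ii}+B_{jj}+2B_{ij})-1 .$$
Under $\mathbb E_+$, each of these two kinds of input has total probability $(\frac23+o(1))\rho$. Midpoints of two rare examples have probability $O(\rho^2)$. Define
$$V_i=\tfrac14\big(U_i+2(\beta-1)\big),\qquad\psi=\operatorname{avg}_{i\in\mathcal R}(U_i^2+V_i^2).$$

**Lemma B.1.** Suppose $\theta\ge1$, $L\le3\rho$ and $\|W\|_F^2\le R$ for a constant $R$. Then:

1. $f(v)=1+o(1)$.
2. Over $\mathcal R\times\mathcal C$, both $\operatorname{rms}(B_{ij}-\beta)$ and $\operatorname{rms}(V_{ij}-V_i)$ are $O(R/\theta)+o(1)$.
3. $\sqrt\psi\le\sqrt{3L/(2\rho)}+O(R/\theta)+o(1)$, and $|\beta-1|\le3\sqrt\psi$.
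4. $\rho\operatorname{avg}_{i,l\in\mathcal R}(1+B_{ii}^2+B_{il}^2)=O(R^2/\theta^2)+o(1)$.

*Proof.* The loss bound gives $\operatorname{rms}_{j\in\mathcal C}(B_{jj}-1)=O(\sqrt\rho)$. By (2), the average of $B_{jj}$ differs from $f(v)$ by $O(R(s/n+b\alpha^2))$. Since $s/n=\sqrt\rho/\theta$, this proves part 1.

Next, $B_{ij}-\beta=\langle h_i,h_j\rangle_J+o(1)$. By (2), the first term has root mean square at most $2sR/\sqrt{k|\mathcal C|}=O(R/\theta)$. This proves part 2.

Part 3 follows from $L\ge(\frac23-o(1))\rho\operatorname{avg}(U_i^2+V_{ij}^2)$, the triangle inequality, and $\beta-1=2V_i-U_i/2$.

For part 4, the loss bound gives $\operatorname{avg}B_{ii}^2=O(1)$. By (2), $\operatorname{avg}B_{il}^2\le(2R+2sR/k)^2$. Finally, $\rho s^2/k^2=O(\theta^{-2})$. ∎

### B.2 Proofs of Theorem 4.3(a) and the Converse in Theorem 4.1

Compare a minimizer with the network whose only nonzero neurons are $v+v'$ in $W_1$ and $u+u'$ in $W_2$. That network has squared norm $4$ and loss at most $2(b\alpha^2)^2=o(\nu)$. Every minimizer therefore has $\|W\|_F^2\le4+o(1)$ and $L=o(\rho)$. Lemma B.1 gives $f(v)=1+o(1)$ and $\beta=1+O(1/\theta)+o(1)$.

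From now on, write
$$a=W_1^\top v,\qquad a'=W_1^\top v',\qquad\bar a=W_2^\top v,\qquad\bar a'=W_2^\top v' .$$
Their squared norms sum to $2\beta+\|a-a'\|^2+\|\bar a+\bar a'\|^2$. Add the corresponding identity for the negative class and use $\|W\|_F^2\le4+o(1)$. This gives $\|a-a'\|^2+\|\bar a+\bar a'\|^2=O(1/\theta)+o(1)$. Hence $f(v')=f(v)+O(\theta^{-1/2})+o(1)$, which proves Theorem 4.3(a).

For the unmixed loss, the same comparison gives $\|W\|_F^2\le5$ and shows that $B_{ii}$ averages to $1+o(1)$ over both $\mathcal R$ and $\mathcal C$. By (2), these averages differ from $f(v')$ and $f(v)$, respectively, by at most $10s/k+o(1)$. This proves the converse in Theorem 4.1. ∎

### B.3 Phase 1: Proof of Lemma 5.4

Gradient descent takes the form
$$W_1\leftarrow(I+2\eta M)W_1,\qquad W_2\leftarrow(I-2\eta M)W_2,\qquad M=-2\sum_y\mathbb E_y\Big[(f(x)-y)\sum_px^{(p)}x^{(p)\top}\Big].$$
After sorting, each position contains only feature directions or only Gaussian noise. Thus $M$ is block diagonal over the feature span and the noise span, and vanishes on their orthogonal complement. Write $M_{vu}=v^\top Mu$, and similarly for other entries. Since classes are never mixed, $M_{vu'}=M_{v'u}=M_{v'u'}=0$.

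With high probability, all eight feature components initially have norm $(1+o(1))\sigma_0\sqrt m$. Also $\|W\|_F=o(1)$, and the projection of $W$ on the noise span has squared norm $o(nP/d)$.

Put $z_t=\|a_t\|^2$ and $\varepsilon_t=\|W_1^\top v'\|+\|W_1^\top u\|+\|W_1^\top u'\|$. We prove by induction, up to $T_0=\lceil C_0\log(1/\sigma_0)/\eta\rceil$, that
$$z_t\le1+C_1\rho,\qquad\varepsilon_t\le\min\{4\|a_t\|,\sqrt\rho\}.$$
The induction also includes the symmetric bounds for $W_2$, and the claim that the noise projection has at most doubled in norm.

Under these hypotheses, all residuals are $O(1)$, and $f=z_t+O(\rho)$ on mixtures of common positive examples. Consequently $M_{vv}=2(1-z_t)+O(\rho)$ and $-O(1)\le M_{uu}\le O(C_1\rho)$. All other feature entries are $O(\rho)$. By (2), the noise block has norm $O(s/n)$. Since $\eta T_0s/n=o(1)$, the claim about noise is preserved. The updates also give
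$$\|a_{t+1}\|=\big(1+4\eta(1-z_t)+O(\eta\rho)\big)\|a_t\|,\qquad\varepsilon_{t+1}\le\big(1+O(C_1\eta\rho)\big)\varepsilon_t+O(\eta\rho)\|a_t\|.\tag{10}$$

The constant in the first equation does not depend on $C_1$. For large $C_1$, $z_t$ therefore decreases whenever it exceeds $1+C_1\rho/2$. Each step changes it by $O(\eta)=o(\rho)$, so its bound is preserved.

The ratio $\varepsilon_t/\|a_t\|$ starts at $3+o(1)$ and increases by $O(C_1\rho\eta T_0)=o(1)$ in total. Also $\varepsilon_t\le2\varepsilon_0+O(\rho\eta T_0)=o(\sqrt\rho)$. This closes the induction.

By (10), $\|a_t\|$ grows by a factor of at least $1+\eta$ per step while $z_t\le1/2$. Afterwards $|1-z_{t+1}|\le(1-\eta)|1-z_t|+O(\eta\rho)$. Hence $z_{T_0}=1+O(\rho)$ for large $C_0$, and $\|W\|_F^2=2+o(1)$.

At this point $U_i=-1+o(1)$ and $V_{ij}=-\frac34+o(1)$, while all other inputs contribute $O(\rho^2)$ to the loss. Summing over the two classes gives
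$$L=\Big(2\cdot\tfrac23\cdot\tfrac{25}{16}+o(1)\Big)\rho=\Big(\tfrac{25}{12}+o(1)\Big)\rho.\qquad∎$$

### B.4 Phase 2: Proof of Lemma 5.5

Run $\ell$ consecutive blocks, where block $j$ has $\lceil2^{j-1}/(\eta\rho)\rceil$ steps. Constants in $O(\cdot)$ do not depend on $\ell$. We take $n$ large enough that all $o(1)$ terms are below $\delta$.

**Step 1: bounded movement and a nearly stationary iterate.** On any ball $\|W\|_F^2=O(\tau)$, the gradient and Hessian of $L$ have norm $O(s^2P^2\tau^{3/2})=o(n^2)$. Each step starting in such a ball therefore decreases $L$ by at least $\frac\eta2\|\nabla L\|_F^2$.

Define $\rho\Delta_j=\eta\sum_{t\in\text{block }j}\|\nabla L\|_F^2$, so that $\sum_j\Delta_j=O(1)$. Cauchy–Schwarz shows that, throughout block $j$,
$$\|W\|_F\le2+\sum_{l\le j}\sqrt{2^l\Delta_l}=O(\sqrt\tau).$$
The same estimate applies to partial sums, so by induction the iterates never leave the ball.

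Block $j$ contains an iterate with $\|\nabla L\|_F\le\rho\sqrt{2^{1-j}\Delta_j}$. Multiply the two bounds and sum over $j$. The total is at most
$$O(\rho)\Big[\sum_j2^{-j/2}\sqrt{\Delta_j}+\sum_{l\le j}2^{(l-j)/2}(\Delta_l+\Delta_j)\Big]=O(\rho).$$
Some iterate $t_*$ thus satisfies
$$\|\nabla L\|_F\|W\|_F=O(\delta\rho).\tag{11}$$

Lemma B.1 applies throughout this phase, with errors $O(\delta)$. In particular,
$$\sqrt\psi\le\sqrt{25/8}+O(\delta)\le1.8,\qquad\beta=O(1).\tag{12}$$
Cauchy–Schwarz and $L=O(\rho)$ also give $|M_{vv}|\le1$, $|M_{vu}|\le b\alpha^2$ and $|M_{vv'}|+|M_{v'v'}|=O(\rho)$.

**Step 2: the wrong output stays small.** Since $f(v)=1+o(1)$, we have $\|a\|\ge1/2$. Put $\chi=\|a\|\|\bar a\|+\|\bar a'\|$. The updates multiply $a$ and $\bar a$ by $1+2\eta M_{vv}$ and $1-2\eta M_{vv}$, whose product is at most $1$. Bounding the remaining terms gives
$$\chi_{t+1}\le\big(1+O(\eta\rho\sqrt\tau)\big)\chi_t+O(\eta b\alpha^2\tau).$$
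Initially $\chi=O(\sqrt\rho)$. The phase has $O(\tau/(\eta\rho))$ steps, and $b\alpha^2=o(\rho)$. Hence $\chi=o(1)$ throughout. It follows that $\|a\|=1+o(1)$ and
$$\gamma:=\frac{\langle a,a'\rangle}{\|a\|}=\beta+o(1),\qquad f(v')\ge\beta^2-o(1).\tag{13}$$

**Step 3: $\beta$ stays above $-o(1)$.** Let $U$ and $V$ be the averages of $U_i$ and $V_i$. Only rare–common midpoints contribute to $M_{vv'}$, so $M_{vv'}=-\frac\rho3(V+O(\delta))$. If $|\beta|\le0.01$, then (12) gives $V\le(1.8-1.98)/4$, and hence $M_{vv'}\ge\rho/100$. Expanding the update gives
$$\gamma_{t+1}-\gamma_t=2\eta\Big[M_{v'v'}\gamma+M_{vv'}\Big(\|a\|+\frac{\|a'\|^2-\gamma^2}{\|a\|}\Big)\Big]+o(\eta\rho).$$
This is positive whenever $|\gamma|$ is below a small absolute constant. Both the initial value of $\gamma$ and its increments are $o(1)$. Therefore $\beta\ge-o(1)$ throughout.

**Step 4: the rare residuals are small at $t_*$.** For a matrix $E$, moving $W$ in the direction $E^\top W$ changes an activation $W^\top x$ at rate $W^\top Ex$. If $\|E\|\le2$, the derivative of $L$ in this direction is $O(\delta\rho)$, by (11). We use two choices of $E$.

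- Take $E=vv'^\top$. For $i\in\mathcal R$ and $j\in\mathcal C$, this gives $\dot B_{ii}=2\beta$ and $\dot B_{ij}=f(v)=1+o(1)$.
- Let $E$ fix $v'$ and the noise patches of $\mathcal R$. Let it annihilate the other features, the other noise patches and the orthogonal complement of the data. Then $\|E\|\le2$ by Section A.1, and $\dot B_{ii}=2B_{ii}+o(1)$, $\dot B_{ij}=B_{ij}+o(1)$.

In both cases, rare–rare midpoints contribute $O(\delta\rho)$, by part 4 of Lemma B.1. Put $D=U+V/4$. Dividing the two derivatives by $4\rho/3$ and using part 2 of that lemma gives
$$g_1:=2\beta D+\tfrac12V=O(\delta),$$
$$g_2:=2(1+U)D+\tfrac12\beta V+\tfrac{17}8\operatorname{Var}(U_i)=O(\delta).$$

The definitions imply $17U=16D-2(\beta-1)$ and $17V=4D+8(\beta-1)$. The equation for $g_1$ therefore becomes
$$\beta-1=-\tfrac12(17\beta+1)D+O(\delta).$$
Substitute this into $g_2-\beta g_1=2(1+U-\beta^2)D+\frac{17}8\operatorname{Var}(U_i)$. We obtain
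$$\Big[\tfrac{32}{17}+(17\beta+1)\big(\beta+\tfrac{19}{17}\big)\Big]D^2+\tfrac{17}8\operatorname{Var}(U_i)=O(\delta).$$
By Step 3, the bracket is at least $32/17$. Hence $D^2$, $\operatorname{Var}(U_i)$ and $(\beta-1)^2$ are all $O(\delta)$, and so is $\psi$.

**Step 5: passing to the last iterate.** At $t_*$, Step 4 and Lemma B.1 show that inputs involving a rare example contribute $O(\rho\sqrt\delta)$ to $\mathbb E_+|f-1|$.

Now take $E=vv^\top$. Up to an error $o(\rho)$ from feature noise, $\dot f$ equals $2f(v)$ on common positive mixtures, is $O(1)$ on positive rare–common midpoints, and vanishes elsewhere. By (11), the common mixtures also contribute $O(\rho\sqrt\delta)$ to the signed mean $\mathbb E_+[f-1]$. The same holds for the negative class.

Homogeneity gives
$$\tfrac14\langle\nabla L,W\rangle=L+\sum_yy\,\mathbb E_y[f-y].$$
Together with (11), this yields $L=O(\rho\sqrt\delta)$ at $t_*$. The loss is nonincreasing, so this bound holds at the last iterate too. There, Lemma B.1 gives $\beta=1+O(\delta^{1/4})$, and (13) gives $f(v')\ge1-O(\delta^{1/4})$. ∎

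## Appendix C. Proof of Theorem 4.4

**(a)** Let $G=-\nabla\mathcal L(B)$, and define $\pi$ as in Section A.2. Adding a neuron $tw$ to either output changes the objective by $t^q(\nu\|w\|^q\mp\pi(w))+o(t^q)$ as $t\downarrow0$. Optimality gives $|\pi|\le\nu$ on the unit sphere. By (4), $\|G\|\le2\nu(2/s)^{q/2}$.

For an existing nonzero neuron, stationarity in the direction $v'$ gives
$$\nu\|w\|^{q-2}|\langle w,v'\rangle|=\Big|\sum_pG[X_pv',X_pw,\dots,X_pw]\Big|\le\|G\|\sqrt k\,\big(2n\|w\|^2\big)^{(q-1)/2}.$$
Here we used Cauchy–Schwarz, $\sum_p\|X_pv'\|^2=k$, and (2). Since $kn^{q-1}/s^q\le\theta_q^q$, part (a) follows.

**(b)** Modify (1) to mix $q$ independent examples from one class, with weights uniform on the simplex. Take $\nu=\rho/\log n$. A minimizer exists, since Carathéodory's theorem bounds the necessary width and the penalty is coercive. The comparison network of Section B.2 shows that every minimizer has $\sum_w\|w\|^q=O_q(1)$ and loss $o(\rho)$.

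For positive examples $i_1,\dots,i_q$, the residual is the restriction to the simplex of the homogeneous polynomial
$$f\Big(\sum_l\lambda_lx_{i_l}\Big)-\Big(\sum_l\lambda_l\Big)^q .$$
Its coefficient of $\lambda_1\cdots\lambda_q$ is $q!\,(B_{i_1\dots i_q}-1)$. By equivalence of norms on this finite-dimensional space, the squared coefficient is at most $O_q(1)$ times the mean squared residual. Tuples in $\mathcal R\times\mathcal C^{q-1}$ have probability $(1+o(1))\rho$. Hence $B$ averages to $1+o(1)$ over these tuples.

Let $\bar x_{\mathcal R}$ and $\bar x_{\mathcal C}$ be the mean inputs of the two sets. The same average equals
$$\sum_w\pm\sum_p\langle w,\bar x_{\mathcal R}^{(p)}\rangle\langle w,\bar x_{\mathcal C}^{(p)}\rangle^{q-1}.$$
Feature noise contributes $o(1)$. By (2), noise contributes at most
$$(2s/k)^{1/2}(2s/|\mathcal C|)^{(q-1)/2}\sum_w\|w\|^q=O_q(\theta_q^{-q/2}).$$
For large $\theta_q$, the feature position must therefore give $\sum_w|\langle w,v'\rangle|\,\|w\|^{q-1}\ge1/2$. Hölder's inequality and $\sum_w\|w\|^q=O_q(1)$ finish the proof. ∎
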